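# How Fast Must a Learner Forget? A Critical Forgetting Curve for the Evolution of Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulations suggest that forgetting helps reinforcement learners evolve an optimal language in Lewis signaling games. We ask how quickly memories must fade for success to be certain. Our sender is a Herrnstein learner who gives weight $a^{-\alpha}$ to her $a$-th most recent success in each state. Our receiver is any *decisive* urn learner, for instance one who discounts exponentially or whose forgetting curve has finite mean. For every number $N\ge3$ of states, terms, and acts, and every positive distribution over the states, we prove that the agents learn a signaling system with probability one if and only if $\alpha\ge 3/2$. The same threshold holds when the agents share one power-law curve and the receiver raises his propensities to a power greater than two. When both have power-law curves, both respond linearly, and the states are equiprobable, partial pooling is possible exactly when some exponent is below $3/2$. In that last case our proof of convergence also requires one exponent to exceed $2$.

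---

Old memories fade, but they fade slowly. Experiments on human memory are often better described by a power law than by exponential decay (Wixted and Ebbesen, 1991; Anderson and Schooler, 1991). Under a power law each distant episode counts for little, while the distant past as a whole may count for a great deal.

This matters for the evolution of language. Barrett and Zollman (2009) found that learners who discard old experience avoid the suboptimal languages that trap learners who retain everything. They attributed the benefit to the randomness that forgetting keeps alive. Their results leave open which ways of forgetting are enough.

We answer that question for a sender with a power-law memory and a large class of receivers. There is a critical exponent, $3/2$, and it depends neither on the size of the game nor on the probabilities of the states. At or above it an optimal language is certain. Below it the agents may be trapped forever, even if almost all of the sender's attention goes to her recent experience.

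Section 1 reviews signaling games. Section 2 gives the learning model and states the results. Section 3 shows that slow forgetting can fail. Sections 4 and 5 show how faster forgetting removes synonyms and ambiguous terms, and Section 6 combines these facts.

## 1 Signaling Games

In the game of Lewis (1969) there are $N$ states, $N$ terms, and $N$ acts. On each play, nature independently chooses state $i$ with probability $p_i>0$. The sender sees the state and sends a term. The receiver sees only the term and chooses an act. The play succeeds if the act matches the state. If it succeeds in state $i$ with term $j$, we say that the *pair* $(i,j)$ succeeds.

A *signaling system* matches states one-to-one with terms, and the receiver inverts the matching. When $N\ge3$ there are also *partial pooling* equilibria, in which one state has two synonymous terms and the other states have too few.

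Herrnstein reinforcement, which forgets nothing, almost surely learns a signaling system when there are two equiprobable states (Argiento et al., 2009). For more equiprobable states, Hu, Skyrms, and Tarrès (2011) proved that every pattern of disjoint stars covering the states and terms is a possible outcome. These patterns include partial pooling.

Reinforcement with discounting (Roth and Erev, 1995) has been studied in these games mainly by simulation, and with exponential decay (Barrett and Zollman, 2009; Catteeuw et al., 2011; Alexander, 2014). Proofs of success for all $N$ have been given for rules of other kinds. These include win-stay/lose-randomize (Barrett and Zollman, 2009), probe and adjust (Huttegger et al., 2014), and a sequential choice rule (Shearer, 2025). We keep Herrnstein's urns and vary how fast their contents fade.

## 2 Reinforcement with a Forgetting Curve

### 2.1 The Model

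A *forgetting curve* is a positive nonincreasing function on $\{1,2,\dots\}$ with value $1$ at $1$. The sender's curve is
$$f(a)=a^{-\alpha},\qquad \alpha\ge0,$$
and the receiver's curve is $g$. The sender has an urn for each state, with balls labeled by terms. The receiver has an urn for each term, with balls labeled by acts. Every ball has an age.

**1. The Updating Rule.** When $(i,j)$ succeeds, all balls in the sender's urn $i$ and the receiver's urn $j$ grow one unit older. A ball of age $1$ is then added to each of these urns, labeled $j$ and $i$ respectively. A failure changes nothing. Thus a memory fades as later memories of the same kind are laid over it.

**2. The Response Rule.** Let $q_{ij}$ be the sum of $f(\text{age})$ over the balls labeled $j$ in the sender's urn $i$. Let $r_{ji}$ be the sum of $g(\text{age})$ over the balls labeled $i$ in the receiver's urn $j$. The choice probabilities are
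$$\sigma_{ij}=\frac{q_{ij}}{\sum_l q_{il}},\qquad \rho_{ji}=\frac{r_{ji}^{\gamma}}{\sum_l r_{jl}^{\gamma}},$$
where $\gamma\ge1$. The usual linear rule is $\gamma=1$. The pair $(i,j)$ succeeds on the next play with probability $y_{ij}=p_i\sigma_{ij}\rho_{ji}$.

**3. The Initial Propensities.** Each urn starts with one ball of each label, all of age $1$.

With $f=g=1$ and $\gamma=1$, this is Herrnstein reinforcement.

**Definition 1** *Let $\tau(n)=\big(\sum_{a>n}g(a)\big)^\gamma$. The receiver is* decisive *if $\sum_{n\ge0}\tau(n)<\infty$.*

A linear receiver is decisive exactly when $\sum_a a\,g(a)<\infty$. This includes exponential discounting at any rate, however small.

**Definition 2** *The* limit graph *is the bipartite graph on states and terms whose edges are the pairs that succeed infinitely often. The agents* learn a signaling system *if this graph is a perfect matching, only finitely many plays fail, and $\sigma,\rho$ converge to that matching. They end in* partial pooling *if the graph is a disjoint union of stars, with isolated vertices allowed, but is not a perfect matching.*

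### 2.2 The Critical Exponent

**Theorem 1** *Let $N\ge3$, let the state probabilities be positive, and let the receiver be decisive. If $\alpha\ge3/2$, the agents almost surely learn a signaling system. If $\alpha<3/2$, then with positive probability there is a state in which they never succeed.*

**Theorem 2** *Let $N\ge3$ and let the state probabilities be positive. Suppose that both agents have the curve $a^{-\alpha}$ and that $\gamma>2$. Then they learn a signaling system almost surely if and only if $\alpha\ge3/2$.*

**Theorem 3** *Let $N\ge3$, let the states be equiprobable, let $\gamma=1$, and let $g(a)=a^{-\beta}$ with $\beta\ge0$.*

*(a) Partial pooling has positive probability if and only if $\min(\alpha,\beta)<3/2$.*

*(b) If $\min(\alpha,\beta)\ge3/2$ and $\max(\alpha,\beta)>2$, the agents almost surely learn a signaling system.*

When $\alpha$ and $\beta$ both lie in $[3/2,2]$, Theorem 3 excludes partial pooling but does not exclude a limit graph that is not a union of stars. We leave that case open.

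The number $3/2$ has a precedent. Hammond and Sheffield (2013) studied a single urn with an infinite past, in which each ball copies an earlier ball at a power-law distance. In our notation, they proved that any two balls have a common ancestor when $\alpha>3/2$, and that there are infinitely many families when $1<\alpha<3/2$. Blath et al. (2013) found the same transition in a model of seed banks. We borrow the method of ancestral lines from this work.

Common ancestry is not enough for our purposes. We need all labels but one to disappear completely from an urn with a finite past. For essentially this urn, Chierichetti, Kumar, and Tomkins (2020) proved that when $\alpha>2$. Lemma 4 proves it for every $\alpha\ge3/2$, and Lemma 1 shows that this range is exact. The remaining work concerns the interaction of the $2N$ urns.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the game and the learning rules, but not on the contents of the urns. We use three standard facts.

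* *Lévy's zero–one law.* Almost surely on an event, its conditional probability given the first $t$ plays tends to one.
* *Conditional Borel–Cantelli.* A series of adapted variables in $[0,1]$ and the series of their one-step conditional expectations almost surely converge or diverge together.
* *The race bound.* Suppose that on each play in a predictable set of plays, one outcome is at most $x$ times as likely as a second, disjoint outcome. Then the first occurs before the second, among those plays, with probability at most $x/(1+x)$.

## 3 Slow Forgetting

Write $F(n)=\sum_{a\le n}f(a)$ and $G(n)=\sum_{a\le n}g(a)$. We first show that a sender who forgets slowly can keep two synonyms forever. The synonyms are coded as $+1$ and $-1$.

**Lemma 1** *Let $\alpha<3/2$. Let $Y_1,Y_2,\dots$ be random signs such that every finite string has positive probability, and put $S_n=Y_1+\dots+Y_n$. Suppose that for some constant $B$,*
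$$\Big|\,E[Y_t\mid Y_1,\dots,Y_{t-1}]-\frac{1}{F(t-1)}\sum_{s<t}f(t-s)Y_s\Big|\le \frac Bt \tag{1}$$
*whenever $t\ge2$ and $|S_{t-1}|\le (t-1)/2$. Then with positive probability $|S_n|\le n/2$ for all large $n$.*

*Proof.* Put $M_n=\sum_{t\le n}\big(F(t-1)Y_t-\sum_{s<t}f(t-s)Y_s\big)$ and $w_{n,t}=f(t)+f(n-t)$. Summation by parts gives
$$F(n-1)S_n=\sum_{t=1}^{n-1}w_{n,t}S_t+M_n. \tag{2}$$
Also $\sum_t w_{n,t}=2F(n-1)$ and $\sum_t t\,w_{n,t}=nF(n-1)$.

Let $\theta=\max(\alpha,1)$, and choose $\delta>0$ with $2-\theta-\delta>1/2+\delta$. Condition on the first $n_0$ signs alternating. Then $|S_t|\le1$ for $t\le n_0$, and (2) gives $|M_{n_0}|\le3F(n_0-1)$.

For $n>n_0$, the martingale part of $M_n-M_{n_0}$ has increments bounded by $2F(n-1)$. Its predictable part is at most $BF(n-1)\log n$ in absolute value, provided that $|S_t|\le t/2$ for $n_0\le t<n$. If $n_0$ is large, Azuma's inequality and a union bound give an event of probability at least $1/2$ on which
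$$|M_n|\le F(n-1)\,n^{1/2+\delta}$$
for every $n>n_0$ that meets this proviso. We work on that event.

Let $b(t)=t/2-t^{1-\delta}$, and choose $D\ge0$ with $b(t)+D\ge1$ for all $t\ge1$. We prove by induction that $|S_n|\le b(n)$ for $n>n_0$. The induction hypothesis supplies the proviso, and it gives $|S_t|\le b(t)+D$ for all $t<n$. Moreover
$$\sum_t w_{n,t}b(t)=F(n-1)b(n)-\sum_t w_{n,t}\,t\,(t^{-\delta}-n^{-\delta})\le F(n-1)b(n)-cf(n)n^{2-\delta},$$
where the last step uses only the terms with $t\le n/2$. Since $f(n)/F(n-1)\ge cn^{-\theta}/\log n$, equation (2) yields
$$|S_n|\le b(n)+2D+n^{1/2+\delta}-\frac{c\,n^{2-\theta-\delta}}{\log n}.$$
This is at most $b(n)$ when $n_0$ is large. □

Now let $\Gamma_0=\{(1,1),(1,2),(2,3),\dots,(N-1,N)\}$. In this graph state $1$ has two terms and state $N$ has none.

**Lemma 2** *Let $N\ge3$ and $\alpha<3/2$. Suppose that either*

*(i) $g$ is summable or $\gamma>1$, and $\Gamma=\Gamma_0$; or*

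*(ii) $\gamma=1$, $g(a)=a^{-\beta}$ with $\beta<3/2$, $p_{N-1}=p_N$, and $\Gamma=\Gamma_0\cup\{(N,N)\}$.*

*Then with positive probability every pair in $\Gamma$ succeeds infinitely often and no other pair ever succeeds.*

*Proof.* Consider the modified process in which successes outside $\Gamma$ are cancelled, so that they cause no update. Each component of $\Gamma$ that has an edge succeeds with probability at least $c$ on every play. If a term has had $n$ successes, all with one act, then each other act has probability at most
$$\eta(n)=\big(g(n+1)/G(n+1)\big)^\gamma\le (n+1)^{-\gamma}.$$

Let $Y_t$ be $+1$ or $-1$ according as the $t$-th success of state $1$ uses term $1$ or term $2$. The two possibilities have probabilities proportional to $q_{11}\rho_{11}$ and $q_{12}\rho_{21}$, and these quantities do not change between successes of state $1$. We have
$$q_{11}-q_{12}=\sum_{s<t}f(t-s)Y_s,\qquad q_{11}+q_{12}=F(t-1)+2f(t).$$
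If $|S_{t-1}|\le(t-1)/2$, both $\rho_{11}$ and $\rho_{21}$ are $1-O(1/t)$. Also $f(t)/F(t-1)\le1/(t-1)$. So (1) holds and Lemma 1 applies.

In case (ii), the same argument applies to the sequence of states that succeed with term $N$. That sequence involves different urns and is independent of $(Y_t)$. Thus in either case, with positive probability, the number of successes of every pair in $\Gamma$ grows at least linearly in the number of plays.

On this event, let $\varepsilon_t$ be the sum of $y_{ij}$ over the pairs outside $\Gamma$ at play $t$. In case (i), $\varepsilon_t\le C\eta(\lfloor ct\rfloor)$ for large $t$, and $\eta$ is summable. In case (ii), both $\sigma_{ij}$ and $\rho_{ji}$ are $O(1/t)$ outside $\Gamma$, because each comes from one initial ball. So $\sum_t\varepsilon_t<\infty$.

Condition on the modified trajectory. The plays with no success in $\Gamma$ are then cancelled successes independently, with probabilities $\varepsilon_t/(1-\sum_\Gamma y_{ij})$. Each of these probabilities is less than one, since failure is always possible, and is at most $\varepsilon_t/p_N$. With positive probability, therefore, nothing is ever cancelled. In that event the modified and original processes agree. □

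## 4 A Solitary Urn

**Definition 3** *A* solitary urn *is a sender's urn in which every draw is treated as a success.*

We will show that for $\alpha\ge3/2$ a solitary urn eventually draws only one label. The proof traces balls back to the balls they copied. We begin with an estimate for an idealized version of these ancestral lines. Throughout this section, $\alpha\ge3/2$.

### 4.1 Ancestral Lines

Let $\zeta=\sum_a f(a)$. Attach to each integer site $t$ an independent step $\xi_t$ with $P(\xi_t=a)=f(a)/\zeta$. The *free line* from $t$ goes to $t-\xi_t$ and continues in the same way. Let $u_d$ be the probability that it visits $t-d$.

Strong renewal theorems give, for $d\ge2$,
$$u_d\asymp d^{\alpha-2}\quad(\alpha<2),\qquad u_d\asymp 1/\log d\quad(\alpha=2),\qquad u_d\asymp1\quad(\alpha>2),$$
where $\asymp$ means that the ratio is bounded above and below.[1] Hence $u_d\asymp u_w$ for $w\le d\le\Lambda w$, with constants depending on $\Lambda$. For $w\ge2$ and $D\ge1$ we also have
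$$\sum_{d\le3w}u_d\le Cwu_w,\qquad \sum_{d\le w}u_d^2\le Cwu_w^2\log w,\qquad wu_wP(\xi>Dw)\le CD^{-1/2}. \tag{3}$$

We reveal the steps by moving markers, called *tips*, down their free lines. A site is *explored* once its step has been revealed. In a *round*, the tips move one after another, each until it has descended at least a prescribed distance. A tip that starts at or arrives at an explored site is *absorbed* and removed. Each step that a tip takes is newly revealed. We may therefore generate a round by giving every tip an independent free line, which it follows until it stops or is absorbed.

**Lemma 3** *Suppose that $\ell\ge2$ of the tips lie in $(x+2w,x+\Lambda w]$, where $w\ge2$. Suppose that each of them is to move at least until it reaches a site at or below $x$. The expected number of them absorbed in the round is at least*
$$c_\Lambda\,\ell\min(1,\ell/\log w).$$

*Proof.* Constants in this proof may depend on $\Lambda$. Put $u=u_w$. Let $V_i$ be the set of sites in $(x,x+w]$ on the independent line of tip $i$. For sites $s,s'$ in this window,
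$$P(s\in V_i)\asymp u,\qquad P(s,s'\in V_i)\le Cu\,u_{|s-s'|}.$$
So $E|V_i|\ge cwu$, and $E|V_i|^2\le C(wu)^2$ by (3).

Call the first $h=\lfloor \ell/2\rfloor$ of these tips to move *early*. Fix a small constant $\epsilon>0$. If the expected number of early tips absorbed is at least $\epsilon h$, we are done. Otherwise let $\nu(s)$ count the early tips $i$ that are not absorbed and have $s\in V_i$. By Cauchy–Schwarz,
$$E\sum_s\nu(s)\ge chwu-C\sqrt\epsilon\,hwu\ge chwu/2$$
for a suitable choice of $\epsilon$.

For a later tip $j$, put $Z=\sum_{s\in V_j}\nu(s)$. Every site with $\nu(s)>0$ is already explored, so $j$ is absorbed if $Z>0$. Since $V_j$ is independent of $\nu$, we have $EZ\ge chwu^2$. Bounding $\nu(s)$ by the number of all early lines through $s$, we also have
$$EZ^2\le C\sum_{s,s'}u\,u_{|s-s'|}\big(hu\,u_{|s-s'|}+h^2u^2\big)\le Cw^2u^4(h\log w+h^2).$$
Thus $P(Z>0)\ge (EZ)^2/EZ^2\ge ch/(h+\log w)$. Summing over the later tips proves the lemma. □

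[1] For an aperiodic step law with $P(\xi>d)\sim cd^{-\vartheta}$, $0<\vartheta<1$, and $P(\xi=d)=O(d^{-1-\vartheta})$, Doney (1997, Theorem B) gives $u_d\sim c'd^{\vartheta-1}$. For $\vartheta=1$, Erickson (1970) gives $u_d\sim1/E\min(\xi,d)$. When $E\xi<\infty$, the ordinary renewal theorem gives $u_d\to1/E\xi$.

### 4.2 The Loss of Synonyms

**Lemma 4** *If $\alpha\ge3/2$, a solitary urn almost surely draws the same label on all but finitely many draws. This remains true after any finite history of draws.*

*Proof.* Every finite history has positive probability, so it suffices to prove the first assertion.

Number the added balls $1,2,\dots$, and represent all the initial balls by a root $0$. Let the parent $\pi(t)$ of ball $t$ be the ball whose draw produced it. The parents are independent. With $W_t=F(t-1)+Nf(t)$,
$$P(\pi(t)=s)=f(t-s)/W_t\quad(1\le s<t),\qquad P(\pi(t)=0)=Nf(t)/W_t.$$
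For large $t$ we have $W_t\le\zeta$. For such $t$ we can therefore arrange that $\pi(t)=t-\xi_t$ whenever $\xi_t<t$. True ancestral lines then agree with free lines for as long as the latter stay at large positive sites.

Since $f$ is summable, every vertex almost surely has finitely many children. Call a vertex *immortal* if it has infinitely many descendants. The root is immortal, and every immortal vertex has an immortal child. Say that $t$ *crosses* $n$ if $t$ is immortal and $\pi(t)\le n<t$. Let $k_n$ be the number of vertices that cross $n$.

For $n'<n$, each vertex crossing $n$ has exactly one ancestor, possibly itself, crossing $n'$. Every vertex crossing $n'$ arises in this way. So $k_n$ is nondecreasing and at least $1$. If $k_0=1$, all but finitely many balls descend from one child of the root and share its label. It therefore suffices to show that $Ek_n=1$ for all $n$.

Suppose instead that $Ek_{n_0}>1$ for some $n_0$. Choose an integer $K\ge100$ with $(1-2/K)Ek_{n_0}>1$. For large $m$, write
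$$n=(4K)^m,\qquad n'=n/(4K),\qquad a_m=Ek_n.$$
Constants may now depend on $K$. Ignoring immortality gives the crude bound
$$a_m\le C\sum_a f(a)\min(a,n+1)\le C(4K)^{m/2}. \tag{4}$$

Let $k'$ count the vertices crossing $n$ whose parents lie in $(n/K,n]$. Whether $t$ is immortal depends only on the parents of later balls, so it is independent of $\pi(t)$. Since older balls have smaller weights,
$$P\big(\pi(t)\le n/K\mid\pi(t)\le n\big)\le\frac{n/K+N}{n+N}\le\frac2K.$$
Consequently
$$E(k_n-k')\le 2a_m/K. \tag{5}$$
Condition on the parents of all balls after $n$, and place a tip at each of these $k'$ parents, with multiplicity. The steps at sites up to $n$ are still unrevealed. We explore them in two different ways.

*Step 1: $a_m$ grows at most linearly.* Let $w=\lfloor\eta n\rfloor$ and run $R$ rounds, in each of which every tip is to descend at least $3w$. A tip that takes a step longer than $Dw$ is declared *lost* and is removed. The constants $R$, $D\ge3$, and $\eta$ will be chosen so that $R(D+3)\eta\le1/(2K)$. Then all explored sites and all remaining tips lie above $n/(2K)$.

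Cover $(n/(2K),n]$ by at most $n/w+1$ intervals of length $w$. Apply Lemma 3, with $\Lambda=3$, to each interval containing at least $\log w$ tips. If there are $\ell$ tips before a round, the expected number after it is at most $(1-c)\ell+C_\eta\log n$, where $c$ depends only on $\alpha$. By (3), a tip is lost in a given round with probability at most $CD^{-1/2}$. So the expected number of tips that remain or have been lost is at most
$$\big((1-c)^R+CRD^{-1/2}\big)k'+C_\eta\log n.$$
Choose $R$ and then $D$ so that the coefficient of $k'$ is at most $1/K$. Then choose $\eta$.

Follow the true line from any starting site through the explored sites. It reaches either a site from which a tip was lost or an unexplored site, which must hold a remaining tip. Each such site accounts for one vertex crossing $n'$. Together with (5), this gives
$$a_{m-1}\le (3/K)a_m+Cm.$$
Iterate this inequality toward larger $m$. Since $(3/K)\sqrt{4K}<1$, the remainder vanishes by (4). Hence
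$$a_m\le Cm. \tag{6}$$

*Step 2: even this growth is impossible.* Start again with the $k'$ tips, and run a single round in which each moves until it is at or below $n'$. The true line of an absorbed tip joins that of an earlier tip above $n'$. So $k_n-k_{n'}$ is at least the number absorbed. Lemma 3, with $x=w=n'$ and $\Lambda=4K$, gives
$$a_m-a_{m-1}\ge c\,E\frac{(k'-1)_+^2}{(k'-1)_++m}.$$
The function of $k'$ on the right is convex. By (5), (6), and the choice of $K$, we have $ca_m\le Ek'-1\le Cm$. Jensen's inequality therefore gives $a_m-a_{m-1}\ge ca_m^2/m$. Since $a_{m-1}\le a_m$,
$$\frac1{a_{m-1}}-\frac1{a_m}\ge\frac cm.$$
The left side has a finite sum over $m$, and the right side does not. This is a contradiction. □

## 5 Decisive Receivers

The sender's urns in the game are not solitary. A state may lose a term to another state and much later recover it from an old memory. We now show that a decisive receiver eventually ends this competition. Throughout this section the receiver is decisive and $\alpha>1$.

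Propensities are then bounded, and every urn contains a ball of age $1$. Hence
$$c\,q_{ij}r_{ji}^\gamma\le y_{ij}\le q_{ij}r_{ji}^\gamma. \tag{7}$$
Between successes of $(i,j)$, neither $q_{ij}$ nor $r_{ji}$ increases. If the last $n$ successes of term $j$ involved states other than $i$, then $r_{ji}^\gamma\le\tau(n)$. If its latest success involved $i$, then $y_{ij}\ge cq_{ij}$.

**Definition 4** *A pair is* current *if it is the latest success of both its state and its term. A state is an* insider *if it belongs to a current pair, and an* outsider *otherwise. A term that belongs to no current pair is* free.

The current pairs form a matching, and each succeeds with probability at least $c$ on the next play. The set of insiders changes in just two ways. An outsider may succeed, or there may be a *collision*, in which one insider succeeds with the current term of another.

**Lemma 5** *Almost surely, the set of insiders is eventually constant.*

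*Proof.* We prove the following claim. There is $c_0>0$ such that, from any configuration with $k$ current pairs, with probability at least $c_0$ either the insiders never change or the number of current pairs later exceeds $k$.

The claim implies the lemma. Fix $k$ and $t_0$, and consider the event that the number of current pairs is at most $k$ after $t_0$, equals $k$ infinitely often, and the insiders change infinitely often. On this event, its conditional probability is infinitely often at most $1-c_0$. By Lévy's law it is null. Take the union over $k$ and $t_0$.

To prove the claim we use a small $\epsilon$ and large integers $L,L_0$. The constants $c,C$ do not depend on them.

*Step 1: outsiders.* If an outsider succeeds with a free term, the number of current pairs increases. So we may assume that $y_{ij}<\epsilon$ for every outsider $i$ and free term $j$. With probability at least $c^{NL_0}$, the next plays consist of $L_0$ successes of each current pair. Condition on these *forced* plays, and restart the clock after them.

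Suppose that the insiders have not changed and that term $j$ has had $n$ successes since the restart. Let $i$ be an outsider. By (7), $y_{ij}\le C\min(\epsilon,\tau(n))$ if $j$ was free at the restart, and $y_{ij}\le C\tau(L_0+n)$ otherwise. While $j$ belongs to a current pair, that pair succeeds with probability at least $c$ per play. By the race bound, the probability that the first change of insiders is an outsider's success with a term that is not free is at most
$$C\sum_{n\ge0}\big(\min(\epsilon,\tau(n))+\tau(L_0+n)\big).$$
This is at most $1/4$ for small $\epsilon$ and large $L_0$. It remains to show that the first change is a collision with probability at most $1/4$.

*Step 2: runs.* Fix a term $j$. Beginning with the forced plays, divide its successes into *runs*, the maximal blocks involving a single state. That state is the run's *owner*. The balls of a run are those it adds to the sender's urn.

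A *close call* occurs when another insider ends a run while its newest ball has age at most $L$. Every collision is a close call. Let $T$ be the first play on which an outsider succeeds or a close call occurs at any term, truncated at a finite horizon. Our bounds will not depend on the horizon.

For an insider $i$, let $z_i$ be $q_{ij}$ less the contribution of the balls of the ongoing run. Thus $z_i=q_{ij}$ unless $i$ is the owner. At the restart,
$$z_i\le\delta:=\sum_{a>L_0}f(a).$$
The quantity $z_i$ never increases, except for a *jump* when a run owned by $i$ ends. The *level* of a run is its owner's value of $z_i$ just before the run begins. For a run begun by the forced plays, use the value at the restart.

For a ball $b$ of a run, let $h_b$ be the sum of $q_{lj}r_{jl}^\gamma$ over the insiders $l$ other than the owner. Evaluate this just after $b$ is added, or at the restart if $b$ was forced. For the rest of the run, $h_b$ bounds the probability per play that another insider ends it.

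Counting only what happens before play $T$, let $S$ be the sum of the levels, $J$ the sum of the jumps, and $H$ the sum of the $h_b$.

The forced balls contribute at most $N\delta L_0\tau(L_0)\le C\delta$ to $H$. For the other balls, consider a maximal stretch during which $l$ is not the owner. Its $n$-th ball receives from $l$ a contribution of at most $\tau(n)$ times the value of $z_l$ at the start of the stretch. That value is at most $\delta$, or else at most the level plus the jump of the run that $l$ has just lost. Since $\tau$ is summable,
$$H\le C(\delta+S+J). \tag{8}$$

Until $T$, every insider succeeds with probability at least $c$ per play. So each ball spends an expected number of at most $C$ plays at each age, conditionally on the past. A close call requires a ball of age at most $L$. A jump before $T$ is the total weight of the balls of a run, all of which have age greater than $L$. Summing over balls gives
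$$P(\text{close call at }j\text{ on play }T)\le CL\,EH,\qquad EJ\le C\Big(\sum_{a>L}f(a)\Big)EH. \tag{9}$$

*Step 3: the sum of the levels.* Consider a run with owner $i$ and level $\lambda$. Its *rank* is the number of other insiders $l$ with $z_l>\lambda$ just after it begins, or at the restart for a forced run. Say that the run is *upset* if it is ended before $T$ by an insider $l$ at a moment when $z_l\le2\lambda$ and $z_i>\lambda/2$.

While the run has length $n$ and $z_i>\lambda/2$, it is extended with probability at least $c\lambda$ per play. It is upset with probability at most $2N\lambda\tau(n)$ per play. By the race bound, conditionally on the past at its start, it avoids being upset with probability at least
$$\kappa=\prod_{n\ge1}(1+C\tau(n))^{-1}>0.$$

A run that is not upset has at least one of the following properties.

1. During the run, $z_i$ falls to $\lambda/2$ or less.
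2. The run is still going just before play $T$, with $z_i>\lambda/2$.
3. The run ends with a jump of at least $\lambda$.
4. The next run begins before $T$, has level greater than $2\lambda$, and has smaller rank.

To see this, suppose that the first three fail. The run is then ended by some $l$ with $z_l>2\lambda$, and $z_i<2\lambda$ after the jump. Any insider counted in the new rank was counted in the old rank. So was $l$, which is no longer counted. This gives the fourth property.

The total decrease of the $z_i$, plus their final values, is at most $N\delta+J$. So the levels of runs with one of the first three properties sum to at most $C(\delta+J)$. If $S_d$ is the sum of the levels of the runs of rank $d$, it follows that
$$\kappa\,ES_d\le C(\delta+EJ)+\sum_{d'<d}ES_{d'}.$$
There are at most $N$ ranks. Induction on $d$ gives $ES\le C(\delta+EJ)$.

Combining this with (8) and (9),
$$EH\le C\delta+C\Big(\sum_{a>L}f(a)\Big)EH.$$
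The horizon makes $EH$ finite. Choose $L$ so that its coefficient on the right is at most $1/2$. Then $EH\le C\delta$, and the probability of stopping with a close call at any term is at most $CL\delta$. Choose $L_0$ so large that this is at most $1/4$, and let the horizon tend to infinity. The claim follows with $c_0=\min(\epsilon,c^{NL_0}/2)$. □

From some time on, then, every state that succeeds at all keeps succeeding at a positive rate, and its old memories keep fading. This allows one state to take permanent possession of a contested term.

**Lemma 6** *Almost surely, every term has at most one neighbor in the limit graph.*

*Proof.* Fix a time $t_0$ and a term $j$. Let $\mathcal E$ be the event that the insiders do not change after $t_0$ and that $j$ succeeds infinitely often with more than one state. By Lemma 5 it suffices to show that $\mathcal E$ is null. On $\mathcal E$, only insiders succeed after $t_0$.

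For an insider $l$ and $m\ge0$, let $q_l^{(m)}$ be the sum of $f(\text{age}+m)$ over the balls labeled $j$ in urn $l$. Say that $i$ is *$K$-dominant* if $(i,j)$ is current and
$$q_l^{(m)}\le Kq_i^{(m)}\quad\text{for all insiders }l\ne i\text{ and all }m\ge0.$$

*Step 1: dominance recurs.* List the balls labeled $j$ in the insiders' urns in order of addition. Let ball $b$ belong to state $i_b$ and be added on play $t_b$, with $t_b=0$ for initial balls. Put
$$R_b=\sup_{t\ge t_b}\frac{t-t_b+1}{\text{age of }b\text{ after play }t}.$$
Until the insiders change, each age increases with probability at least $c$ per play. Binomial tail bounds show that every $R_b$ is almost surely finite on $\mathcal E$. They also give $E[R_b^\alpha;\,\mathcal E,\ t_b>t_0]\le C$. By Fatou's lemma,
$$\liminf_n\frac1n\sum_{b\le n}R_b^\alpha<\infty$$
almost surely on $\mathcal E$.

Take a subsequence along which these averages are bounded. Along a further subsequence, one state $i$ has at least $n/N$ of the first $n$ balls. Hence for some integer $K$ the sums
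$$\Phi_n=\sum_{b\le n}\big(K\,1_{\{i_b=i\}}-R_b^\alpha\,1_{\{i_b\ne i\}}\big)$$
are unbounded above.

Let $n$ be a large index at which $\Phi_n$ sets a strict record. Then $i_n=i$, and every terminal segment of the sum is positive. The weights $v_b=f(t_n-t_b+1+m)$ are nondecreasing in $b$. Summation by parts therefore gives
$$\sum_{b\le n,\ i_b\ne i}R_b^\alpha v_b\le K\sum_{b\le n,\ i_b=i}v_b.$$
After play $t_n$ we have $v_b\le f(\text{age of }b+m)\le R_b^\alpha v_b$. So $i$ is $K$-dominant at that time. Almost surely on $\mathcal E$, then, there is a $K$ for which $K$-dominance occurs infinitely often.

*Step 2: dominance can become permanent.* Start when $i$ is $K$-dominant. With probability at least $c^L$, the next $L$ plays are successes of $(i,j)$. Each such success adds $f(m+1)$ to $q_i^{(m)}$. The accompanying loss from aging is at most $f(m+1)$, by telescoping, because balls with one label have distinct ages. So dominance is preserved. Restart the clock, and evaluate all the $q_l^{(m)}$ at this moment.

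Choose $R$ so that the following holds with probability at least $3/4$. For every $m$ before the insiders change, the number $s$ of successes of each insider in the first $m$ plays satisfies $s+1\ge(m+1)/R$. Binomial tail bounds give such an $R$ independently of $K$ and $L$.

On this event, as long as the insiders have not changed and $j$ has succeeded only with $i$, the propensities after $m$ plays satisfy
$$q_{lj}\le R^\alpha q_l^{(m)}\le R^\alpha Kq_i^{(m)}\le R^\alpha Kq_{ij}$$
for all insiders $l\ne i$. By (7) and the race bound, the probability that another insider first takes $j$ on a play where all these inequalities hold is at most $CR^\alpha K\sum_{n\ge L}\tau(n)$. Choose $L$ to make this at most $1/4$.

Thus, whenever $K$-dominance occurs after $t_0$, the conditional probability of $\mathcal E$ is at most $1-c^L/2$, where $L$ depends only on $K$. By Step 1 and Lévy's law, $\mathcal E$ is null. □

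## 6 Convergence to a Signaling System

One more lemma connects the game with the solitary urn.

**Lemma 7** *Let $\alpha\ge3/2$ and let $g$ be summable. Almost surely the following holds for every state $i$. If $i$ has a nonempty set $V$ of neighbors in the limit graph, and no term in $V$ has another neighbor, then $|V|=1$ and only finitely many plays fail in state $i$.*

*Proof.* Eventually $i$ succeeds only with terms in $V$, and those terms succeed only with $i$. From some time on, $i$ therefore belongs to a current pair. Its number of successes grows at least linearly.

For $j\notin V$, urn $i$ receives only finitely many balls labeled $j$. So $\sigma_{ij}=O(t^{-\alpha})$ on play $t$, which is summable.

For $j\in V$, urn $j$ receives only finitely many balls with labels other than $i$. Since $g$ is summable, the sum of $1-\rho_{ji}$ over the plays on which $(i,j)$ succeeds is finite. Conditional Borel–Cantelli gives $\sum_t y_{ij}(1-\rho_{ji})<\infty$. Eventually $\rho_{ji}\ge c$, so $\sum_t p_i\sigma_{ij}(1-\rho_{ji})<\infty$ as well.

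The conditional probabilities of failure in state $i$ thus have a finite sum, and only finitely many such failures occur.

Now fix a time $t_0$. From $t_0$ until the next failure in state $i$, the sender's draws in that state can be coupled with those of a solitary urn with the same contents. By Lemma 4, the event that there is no further failure and that two terms are each drawn infinitely often is null. Taking the union over $t_0$ shows that $|V|=1$. □

Almost surely, the limit graph cannot have both an isolated state and an isolated term. Their urns would eventually stop changing, and the pair would then succeed with a fixed positive probability on every play. So if the limit graph is a matching, it is perfect.

In that case, under the hypotheses of Lemma 7, only finitely many plays fail. Each urn also contains only finitely many balls that disagree with the matching, and their ages tend to infinity. Hence $\sigma$ and $\rho$ converge, and the agents learn a signaling system.

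*Proof of Theorem 1.* If $\alpha\ge3/2$, Lemmas 6 and 7 show that the limit graph is a matching, and the preceding remarks apply. If $\alpha<3/2$, Lemma 2(i) applies, since a decisive receiver has a summable curve. □

*Proof of Theorem 2.* If $\alpha\ge3/2$, then $\tau(n)=O(n^{-\gamma/2})$. The receiver is decisive, so Theorem 1 applies. If $\alpha<3/2$, Lemma 2(i) applies because $\gamma>1$. □

*Proof of Theorem 3.* Here $y_{ij}=\sigma_{ij}\rho_{ji}/N$. The law of the successes is therefore unchanged if we exchange states with terms and $\alpha$ with $\beta$.

Suppose that $\min(\alpha,\beta)<3/2$. We may assume that $\alpha<3/2$. Then partial pooling has positive probability, by Lemma 2(i) if $\beta>1$ and by Lemma 2(ii) otherwise.

Suppose that $\min(\alpha,\beta)\ge3/2$. Lemma 7 and its mirror image show that if the limit graph is a union of stars, then it is a matching, and hence perfect. This proves (a).

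If also $\max(\alpha,\beta)>2$, Lemma 6 or its mirror image shows that the limit graph is a union of stars. This proves (b). □

## 7 Conclusion

A sender who forgets by a power law, paired with a decisive receiver, is certain to reach an optimal language in a game with three or more states exactly when her exponent is at least $3/2$. The proof shows what forgetting contributes. A neglected state can be kept out of the language for as long as other states occupy all the terms. Nothing in the payoffs penalizes a state for holding two synonyms. The spare term is released when chance eliminates it from the sender's repertoire, and that is assured only if old successes fade quickly enough.

It follows that persistent randomness is not sufficient by itself. When $1<\alpha<3/2$, a fixed number of recent successes carries nearly all the weight in each of the sender's urns, and the effect of a new success never becomes negligible. Even so, occasional recollections of the distant past can keep a redundant synonym alive forever.

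Our results concern the long run, and they concern memories that age as new successes are recorded. They give no rates of convergence, and they do not cover memories that age with the mere passage of time. The nearest open question is whether Theorem 3(b) holds when both exponents lie between $3/2$ and $2$.

## References

Alexander, J. M. (2014). Learning to signal in a dynamic world. *British Journal for the Philosophy of Science 65*, 797–820.

Anderson, J. R. and L. J. Schooler (1991). Reflections of the environment in memory. *Psychological Science 2*, 396–408.

Argiento, R., R. Pemantle, B. Skyrms, and S. Volkov (2009). Learning to signal: Analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications 119*, 373–390.

Barrett, J. A. and K. J. S. Zollman (2009). The role of forgetting in the evolution and learning of language. *Journal of Experimental and Theoretical Artificial Intelligence 21*, 293–309.

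Blath, J., A. González Casanova, N. Kurt, and D. Spanò (2013). The ancestral process of long-range seed bank models. *Journal of Applied Probability 50*, 741–759.

Catteeuw, D., J. De Beule, and B. Manderick (2011). Roth-Erev learning in signaling and language games. In *Proceedings of the 23rd Benelux Conference on Artificial Intelligence*.

Chierichetti, F., R. Kumar, and A. Tomkins (2020). Asymptotic behavior of sequence models. In *Proceedings of The Web Conference 2020*, 2824–2830.

Doney, R. A. (1997). One-sided local large deviation and renewal theorems in the case of infinite mean. *Probability Theory and Related Fields 107*, 451–465.

Erickson, K. B. (1970). Strong renewal theorems with infinite mean. *Transactions of the American Mathematical Society 151*, 263–291.

Hammond, A. and S. Sheffield (2013). Power law Pólya's urn and fractional Brownian motion. *Probability Theory and Related Fields 157*, 691–719.

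Hu, Y., B. Skyrms, and P. Tarrès (2011). Reinforcement learning in signaling game. arXiv:1103.5818.

Huttegger, S. M., B. Skyrms, and K. J. S. Zollman (2014). Probe and adjust in information transfer games. *Erkenntnis 79*, 835–853.

Lewis, D. (1969). *Convention: A Philosophical Study*. Cambridge: Harvard University Press.

Roth, A. E. and I. Erev (1995). Learning in extensive-form games: Experimental data and simple dynamic models in the intermediate term. *Games and Economic Behavior 8*, 164–212.

Shearer, J. W. (2025). Coordination games with sequential stochastic learning and language emergence. In *Proceedings of the Annual Meeting of the Cognitive Science Society*.

Wixted, J. T. and E. B. Ebbesen (1991). On the form of forgetting. *Psychological Science 2*, 409–415.
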